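# A Short Proof of the Equivalence Theorem for Squared Slack Variables in Nonlinear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared slack variables turn a nonlinear second-order cone program into a nonlinear program with equality constraints. For twice continuously differentiable data, Fukuda and Fukushima proved a correspondence between the Karush-Kuhn-Tucker points of the two problems. On the conic side, these points satisfy nondegeneracy, strict complementarity and the second-order sufficient condition. On the other side, they satisfy the linear independence constraint qualification and the second-order sufficient condition. In the passage to the slack problem, the slack vector of each inactive cone constraint is required to have a nonzero first entry. We give a short and elementary proof of this theorem, in which both directions follow from one lemma about a single cone. The main observation is that the multiplier is itself an admissible direction in the second-order condition of the slack problem. The proof also shows that the restriction on the slack vector can be dropped exactly for the two-dimensional cones.

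**Keywords:** Karush-Kuhn-Tucker conditions, nondegeneracy, second-order cone, second-order sufficient condition, squared slack variables.

## 1 Introduction

A second-order cone is the set of squares of a commutative product. Hence any *nonlinear second-order cone programming* (NSOCP) problem can be rewritten, with squared slack variables, as a *nonlinear programming* (NLP) problem that has only equality constraints. The *Karush-Kuhn-Tucker* (KKT) conditions of the two problems differ, because the NLP formulation does not force the multiplier into the cone. Their second-order conditions also look different, since the conic one contains a curvature term [2]. Fukuda and Fukushima [4, Theorem 4.5] showed that these differences disappear under second-order sufficiency and regularity, together with strict complementarity on the conic side and a restriction on the slack vector. Their proof consists of six propositions and several lemmas, and it treats each direction separately.

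The subject has since been developed for other cones. Lourenço, Fukuda and Fukushima studied the semidefinite cone [7] and general symmetric cones [8]. They noticed that the part of the second-order condition involving only the slack variables already gives membership of the multiplier in the cone, as well as strict complementarity; see [7, Lemma 2.1] and [8, Theorem 3.3]. For symmetric cones, their argument relies on the spectral theorem and the Peirce decomposition in Euclidean Jordan algebras, and the curvature term is discussed in the survey [5]. Ding and Wright [3, Lemmas 2.1 and 2.2] showed, in effect, that the curvature term of the semidefinite cone is the minimum of the slack term over the slack directions. Li and Fukuda [6] recently obtained a curvature identity for the exponential cone.

The aim of this note is to prove the whole theorem of [4] by a much shorter argument. The one nontrivial case concerns a cone constraint whose slack vector $y$ and multiplier $\lambda$ are both nonzero. The KKT equation $y\circ\lambda=0$ says that $\lambda$ is an admissible slack direction, and testing the second-order condition on this direction gives $\lambda_0>0$. The equation can then be solved in one line. The hypotheses on the conic side lead to the same solution, so a single computation gives the KKT conditions, strict complementarity, the critical cone, the curvature term and regularity, for both directions at once. We use no structure theory of Jordan algebras and no result of [3]–[8].

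Several ingredients have precedents. Restricting the second-order condition to slack directions goes back to [4, 7], and the implication (i) $\Rightarrow$ (ii) of our Lemma 3.1 is essentially a special case of [8, Theorem 3.3]. Identity (3.3) below is [4, (3.18)] in other coordinates, and reading it as a minimization follows [3]. Regularity is compared through a kernel, as in [7, Section 4]. Our contribution is the test direction $\lambda$ and the resulting reduction of the theorem to one computation.

Section 2 contains the definitions. Section 3 proves the lemma and the equivalence of KKT points. Section 4 deals with regularity and completes the proof of the main theorem. Section 5 gives final remarks.

## 2 Preliminaries

We write $z=(z_0,\bar z)\in\mathbb R\times\mathbb R^{\ell-1}$, with $\bar z$ void if $\ell=1$. The second-order cone is $\mathcal K^\ell:=\{z: z_0\ge\|\bar z\|\}$. Its interior is denoted by $\operatorname{int}(\mathcal K^\ell)$, and the set of its nonzero boundary points by $\operatorname{bd}^+(\mathcal K^\ell)$. We put $\Gamma z:=(z_0,-\bar z)$. The Jordan product and the arrow matrix are

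$$
z\circ w:=(\langle z,w\rangle,\ z_0\bar w+w_0\bar z)=\operatorname{Arw}(z)w,
\qquad
\operatorname{Arw}(z):=\begin{bmatrix} z_0&\bar z^\top\\ \bar z& z_0I\end{bmatrix}.
$$

Direct expansion gives

$$
\langle w\circ w,z\rangle=\langle \operatorname{Arw}(z)w,w\rangle=z_0\|w\|^2+2w_0\langle\bar z,\bar w\rangle. \tag{2.1}
$$

The eigenvalues of $\operatorname{Arw}(z)$ are $z_0\pm\|\bar z\|$ and, if $\ell\ge3$, also $z_0$ [1, Theorem 3]. Indeed, if $\ell\ge2$ and $\bar z=\|\bar z\|u$ with $\|u\|=1$, then $(1,\pm u)$ and the vectors $(0,q)$ with $0\neq q\perp u$ are eigenvectors. Thus $\operatorname{Arw}(z)$ is positive semidefinite exactly when $z\in\mathcal K^\ell$, and positive definite exactly when $z\in\operatorname{int}(\mathcal K^\ell)$.

If $z=y\circ y$, then $z_0-\|\bar z\|=(|y_0|-\|\bar y\|)^2$. So every square lies in $\mathcal K^\ell$, and the list of eigenvalues shows that

$$
\operatorname{Arw}(y)\text{ is nonsingular}\iff y\circ y\in\operatorname{int}(\mathcal K^\ell)\ \text{ and }\ (y_0\ne0\text{ or }\ell=2). \tag{2.2}
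$$

Conversely, every nonzero $z\in\mathcal K^\ell$ is the square of the vector $y$ given by

$$
y_0:=\Big(\tfrac12\big(z_0+\sqrt{z_0^2-\|\bar z\|^2}\,\big)\Big)^{1/2}>0,\qquad \bar y:=\frac{\bar z}{2y_0}. \tag{2.3}
$$

For $z\in\mathcal K^\ell$, the following table recalls the tangent cone $\mathcal T(z)$ of $\mathcal K^\ell$ and defines a subspace $\mathcal N(z)$. The last column comes from the inequality $z_0-\|\bar z\|\ge0$, whose left-hand side is smooth there, with gradient $\Gamma z/z_0$.

| | $z\in\operatorname{int}(\mathcal K^\ell)$ | $z=0$ | $z\in\operatorname{bd}^+(\mathcal K^\ell)$ |
|---|---|---|---|
| $\mathcal T(z)$ | $\mathbb R^\ell$ | $\mathcal K^\ell$ | $\{d:\langle\Gamma z,d\rangle\ge0\}$ |
| $\mathcal N(z)$ | $\{0\}$ | $\mathbb R^\ell$ | $\mathbb R\,\Gamma z$ |

Let $f\colon\mathbb R^n\to\mathbb R$ and $g_i\colon\mathbb R^n\to\mathbb R^{m_i}$, $i=1,\dots,r$, be twice continuously differentiable. Put $g:=(g_1,\dots,g_r)$ and $\mathcal K_i:=\mathcal K^{m_i}$, and let $Jg$ denote the Jacobian of $g$. The two problems are

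$$
\underset{x}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g_i(x)\in\mathcal K_i,\quad i=1,\dots,r, \tag{P1}
$$

$$
\underset{x,y}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad g_i(x)-y_i\circ y_i=0,\quad i=1,\dots,r. \tag{P2}
$$

Let $L(x,\lambda):=f(x)-\sum_i\langle\lambda_i,g_i(x)\rangle$. Both KKT systems contain the equation

$$
\nabla f(x)=\sum_{i=1}^r Jg_i(x)^\top\lambda_i. \tag{2.4}
$$

At a feasible point $x$ of (P1), let $\mathcal I_I$, $\mathcal I_0$ and $\mathcal I_B$ be the sets of indices $i$ for which $g_i(x)$ is interior to $\mathcal K_i$, is zero, and lies in $\operatorname{bd}^+(\mathcal K_i)$, respectively. Given $\lambda$, let $\mathcal I_{BB}:=\{i\in\mathcal I_B:\lambda_i\in\operatorname{bd}^+(\mathcal K_i)\}$. The definitions below are those used in [4]; see also [2].

**Definition 2.1.** *We call $(x,\lambda)$ a KKT pair of (P1) if (2.4) holds and, for all $i$, we have $g_i(x)\in\mathcal K_i$, $\lambda_i\in\mathcal K_i$ and $g_i(x)\circ\lambda_i=0$. Such a pair satisfies*

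*(a) strict complementarity if $g_i(x)+\lambda_i\in\operatorname{int}(\mathcal K_i)$ for all $i$;*

*(b) nondegeneracy if the vectors $Jg_i(x)^\top\Gamma g_i(x)$, $i\in\mathcal I_B$, together with all columns of $Jg_i(x)^\top$, $i\in\mathcal I_0$, are linearly independent;*

*(c) the second-order sufficient condition (SOSC-NSOCP) if*

$$
Q_1(v):=\langle\nabla_x^2L(x,\lambda)v,v\rangle-\sum_{i\in\mathcal I_{BB}}\frac{\lambda_{i0}}{g_{i0}(x)}\langle\Gamma Jg_i(x)v,Jg_i(x)v\rangle>0
$$

*for every nonzero $v$ in the critical cone*

$$
\mathcal C(x):=\{v:\ \langle\nabla f(x),v\rangle=0,\ \ Jg_i(x)v\in\mathcal T(g_i(x))\text{ for all }i\}.
$$

By (2.1), the Lagrangian of (P2) is $L(x,\lambda)+\sum_i\langle\operatorname{Arw}(\lambda_i)y_i,y_i\rangle$. Also, the Jacobian of $y_i\mapsto y_i\circ y_i$ is $2\operatorname{Arw}(y_i)$. The usual NLP conditions therefore take the following form.

**Definition 2.2.** *We call $(x,y,\lambda)$ a KKT triple of (P2) if (2.4) holds and, for all $i$, we have $g_i(x)=y_i\circ y_i$ and $y_i\circ\lambda_i=0$. Such a triple satisfies*

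*(a) the linear independence constraint qualification (LICQ) if $\big[Jg(x),\,-2\operatorname{diag}(\operatorname{Arw}(y_i))_{i=1}^r\big]$ has full row rank;*

*(b) the second-order sufficient condition (SOSC-NLP) if*

$$
Q_2(v,w):=\langle\nabla_x^2L(x,\lambda)v,v\rangle+2\sum_{i=1}^r\langle w_i\circ w_i,\lambda_i\rangle>0
$$

*for every nonzero pair $(v,w)$ that is admissible, meaning that $Jg_i(x)v=2\operatorname{Arw}(y_i)w_i$ for all $i$.*

## 3 Equivalence Between KKT Points

We begin with a single cone.

**Lemma 3.1.** *Let $y,\lambda\in\mathbb R^\ell$, $z:=y\circ y$ and $A:=\operatorname{Arw}(y)$. The following conditions are equivalent.*

*(i) $y\circ\lambda=0$, and $\langle w\circ w,\lambda\rangle>0$ for every nonzero $w\in\ker A$.*

*(ii) $\lambda\in\mathcal K^\ell$, $z\circ\lambda=0$, $z+\lambda\in\operatorname{int}(\mathcal K^\ell)$, and $A$ is nonsingular if $z\in\operatorname{int}(\mathcal K^\ell)$.*

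*When they hold, we also have:*

*(a) $\ker A=\mathcal N(z)$;*

*(b) $\operatorname{Im}A=\mathcal T(z)\cap\lambda^\perp$;*

*(c) for each $d\in\operatorname{Im}A$, the minimum below is attained, and*

$$
\min_{2Aw=d}\ 2\langle w\circ w,\lambda\rangle=
\begin{cases}-\dfrac{\lambda_0}{z_0}\langle\Gamma d,d\rangle,&\text{if }z,\lambda\in\operatorname{bd}^+(\mathcal K^\ell),\\[2mm] 0,&\text{otherwise.}\end{cases}
$$

*Proof.* We assume that either (i) or (ii) holds, and derive all the statements.

**Case 1.** Let $\lambda=0$. By (2.2), each of (i) and (ii) says that $A$ is nonsingular, and then $z$ is interior. Both sides of (a) are $\{0\}$, both sides of (b) are $\mathbb R^\ell$, and both sides of (c) are zero.

**Case 2.** Let $y=0$. By (2.1), each of (i) and (ii) says that $\lambda\in\operatorname{int}(\mathcal K^\ell)$. Both sides of (a) are $\mathbb R^\ell$, and both sides of (b) are $\{0\}$. In (c), the minimum is zero and is attained at $w=0$.

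**Case 3.** Let $y\ne0$ and $\lambda\ne0$. We claim that

$$
y\circ\lambda=0\quad\text{and}\quad\lambda_0>0. \tag{3.1}
$$

Under (i), we have $\lambda\in\ker A$, so we may take $w=\lambda$. This gives

$$
0<\langle\lambda\circ\lambda,\lambda\rangle=\lambda_0\big(\lambda_0^2+3\|\bar\lambda\|^2\big),
$$

and (3.1) follows. Under (ii), we have $\lambda_0>0$ and $\operatorname{Arw}(\lambda)$ is positive semidefinite. Since $\langle\operatorname{Arw}(\lambda)y,y\rangle=\langle z,\lambda\rangle=0$, we get $\operatorname{Arw}(\lambda)y=0$, and (3.1) follows again.

Write $\lambda=b(1,u)$ with $b>0$, and put $a:=y_0$. The equation $y\circ\lambda=0$ reads $\bar y=-au$ and $a(1-\|u\|^2)=0$. As $y\neq0$, we obtain

$$
y=a(1,-u),\qquad z=2a^2(1,-u),\qquad a\ne0,\qquad\|u\|=1.
$$

Hence $z,\lambda\in\operatorname{bd}^+(\mathcal K^\ell)$ and $z\circ\lambda=0$. Moreover, $z+\lambda$ is interior because $|b-2a^2|<b+2a^2$. So (ii) holds.

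Every $w\in\mathbb R^\ell$ has a unique orthogonal decomposition $w=\alpha(1,u)+\beta(1,-u)+(0,q)$ with $q\perp u$. Using the eigenvectors listed in Section 2, we find

$$
Aw=a\big(2\beta(1,-u)+(0,q)\big),\qquad \langle w\circ w,\lambda\rangle=b\big(4\alpha^2+\|q\|^2\big). \tag{3.2}
$$

Thus $\ker A=\mathbb R(1,u)$, and (i) holds. Both $\Gamma z$ and $\lambda$ are positive multiples of $(1,u)$. This proves (a) and, since $A$ is symmetric, it also gives $\operatorname{Im}A=\lambda^\perp=\mathcal T(z)\cap\lambda^\perp$, which is (b).

Finally, for $d=2Aw$, the first formula in (3.2) yields $\langle\Gamma d,d\rangle=-4a^2\|q\|^2$. Since $\lambda_0/z_0=b/(2a^2)$, the second formula becomes

$$
2\langle w\circ w,\lambda\rangle=-\frac{\lambda_0}{z_0}\langle\Gamma d,d\rangle+8b\alpha^2. \tag{3.3}
$$

We can set $\alpha=0$ without changing $d$, and so (c) holds. $\square$

Summing over the cones gives the equivalence of the second-order conditions. No regularity is needed for this.

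**Proposition 3.2.** *Let $(x,y)$ be feasible for (P2), and let $\lambda=(\lambda_1,\dots,\lambda_r)$ with $\lambda_i\in\mathbb R^{m_i}$. The following statements are equivalent.*

*(I) $(x,y,\lambda)$ is a KKT triple of (P2) satisfying SOSC-NLP.*

*(II) $(x,\lambda)$ is a KKT pair of (P1) satisfying strict complementarity and SOSC-NSOCP, and $\operatorname{Arw}(y_i)$ is nonsingular for all $i\in\mathcal I_I$.*

*Proof.* Under (I), each pair $(y_i,\lambda_i)$ satisfies Lemma 3.1(i), as we see by taking $v=0$ and $w_j=0$ for $j\ne i$ in SOSC-NLP. Under (II), each pair satisfies Lemma 3.1(ii). In either case, (2.4) holds and all statements of the lemma hold for every $i$. This covers everything in (I) and (II) except the two second-order conditions, which we now compare.

By (2.4), we have $\langle\nabla f(x),v\rangle=\sum_i\langle\lambda_i,Jg_i(x)v\rangle$. The linear function $\langle\lambda_i,\cdot\rangle$ is nonnegative on $\mathcal K_i$ and vanishes at $g_i(x)$, so it is nonnegative on $\mathcal T(g_i(x))$. Therefore, $v\in\mathcal C(x)$ if and only if $Jg_i(x)v\in\mathcal T(g_i(x))\cap\lambda_i^\perp$ for all $i$. By Lemma 3.1(b), this means that $(v,w)$ is admissible for some $w$. For such $v$, Lemma 3.1(c) gives

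$$
Q_1(v)=\min\{Q_2(v,w):\ (v,w)\text{ is admissible}\}.
$$

Hence SOSC-NSOCP holds exactly when $Q_2$ is positive at all admissible pairs with $v\ne0$. At the admissible pairs with $v=0$ and $w\ne0$, it is positive by Lemma 3.1(i). The two conditions are thus equivalent. $\square$

## 4 Equivalence Between the Regularity Conditions

The two regularity conditions turn out to be the same statement about $Jg(x)^\top$.

**Proposition 4.1.** *Under the equivalent conditions of Proposition 3.2, LICQ holds for (P2) if and only if nondegeneracy holds for (P1).*

*Proof.* Transposing the matrix in Definition 2.2(a), we see that LICQ means that $Jg(x)^\top$ is injective on $\prod_i\ker\operatorname{Arw}(y_i)$. The vectors in Definition 2.1(b) are the images under $Jg(x)^\top$ of a basis of $\prod_i\mathcal N(g_i(x))$, so nondegeneracy means injectivity on this subspace. The two subspaces coincide by Lemma 3.1(a). $\square$

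We arrive at the theorem of Fukuda and Fukushima [4, Theorem 4.5]. The restriction on $y_{i0}$ in item (a) is their Assumption 3.10.

**Theorem 4.2.** *(a) Let $(x,\lambda)$ be a KKT pair of (P1) satisfying nondegeneracy, strict complementarity and SOSC-NSOCP. Then there exists $y$ such that $y_i\circ y_i=g_i(x)$ for all $i$ and $y_{i0}\ne0$ for all $i\in\mathcal I_I$. For every such $y$, the triple $(x,y,\lambda)$ is a KKT triple of (P2) satisfying LICQ and SOSC-NLP.*

*(b) Let $(x,y,\lambda)$ be a KKT triple of (P2) satisfying LICQ and SOSC-NLP. Then $(x,\lambda)$ is a KKT pair of (P1) satisfying nondegeneracy, strict complementarity and SOSC-NSOCP.*

*Proof.* In (a), one suitable $y$ is given by (2.3), with $y_i=0$ for $i\in\mathcal I_0$. For any suitable $y$, (2.2) shows that statement (II) of Proposition 3.2 holds. In (b), statement (I) holds by assumption. Both items now follow from Propositions 3.2 and 4.1. $\square$

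By (2.2) and Proposition 3.2, the restriction $y_{i0}\ne0$ is necessary for SOSC-NLP when $i\in\mathcal I_I$ and $m_i\ne2$. It can be omitted when $m_i=2$, as the next example illustrates.

**Example 4.3.** Let $n=r=1$, $f(x):=x^2$ and $g(x):=(1,x)$, with $\mathcal K_1=\mathcal K^2$. Take $x=0$, $\lambda=0$ and $y=(0,1)$. Statement (II) of Proposition 3.2 holds, so SOSC-NLP is satisfied although $y_0=0$. Thus [4, Corollary 3.7], which asserts that the restriction is always necessary, should exclude two-dimensional cones. The validity of the main theorem of [4] is not affected.

## 5 Conclusions

We have derived both directions of the Fukuda-Fukushima theorem from one lemma about a single cone. Under the conditions of that lemma, the kernel of the arrow matrix of the slack vector determines regularity, its image determines the critical cone, and minimization along its kernel produces the curvature term. The test direction $w=\lambda$ is effective because $\langle\lambda\circ\lambda,\lambda\rangle$ has the sign of $\lambda_0$. This feature is particular to second-order cones, and we do not claim to simplify the results of [7, 8] for cones of higher rank.

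## References

Numbered statements of [4] refer to the preprint of December 15, 2015, and those of [3, 7, 8] to the arXiv versions.

[1] F. Alizadeh and D. Goldfarb. Second-order cone programming. *Mathematical Programming*, 95(1):3–51, 2003.

[2] J. F. Bonnans and H. Ramírez C. Perturbation analysis of second-order cone programming problems. *Mathematical Programming*, 104:205–227, 2005.

[3] L. Ding and S. J. Wright. On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099, 2025.

[4] E. H. Fukuda and M. Fukushima. The use of squared slack variables in nonlinear second-order cone programming. *Journal of Optimization Theory and Applications*, 170(2):394–418, 2016.

[5] E. H. Fukuda, B. F. Lourenço, and M. Fukushima. A survey on second-order conditions for nonlinear symmetric cone programming via squared slack variables. *RIMS Kôkyûroku*, no. 2108, Kyoto University.

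[6] H. Li and E. H. Fukuda. A smooth equality reformulation of nonlinear exponential cone optimization. arXiv:2611.09108, 2026.

[7] B. F. Lourenço, E. H. Fukuda, and M. Fukushima. Optimality conditions for nonlinear semidefinite programming via squared slack variables. *Mathematical Programming*, 168:177–200, 2018. arXiv:1512.05507.

[8] B. F. Lourenço, E. H. Fukuda, and M. Fukushima. Optimality conditions for problems over symmetric cones and a simple augmented Lagrangian method. *Mathematics of Operations Research*, 43(4):1233–1251, 2018. arXiv:1701.05298.
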